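# The Price of Truthfulness in Strategic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *strategic contextual bandit*, each arm tells the learner how good it is in the current round, and lies if that gets it selected more often. Kleine Buening et al. (2024) suggested that truthful reporting and low regret conflict, but the size of this trade-off has remained open. We determine it up to logarithmic factors. Suppose there are $K$ arms, $n$ rounds, and gaps of at least $\Delta$. If arms can only overstate their rewards, the optimal regret of a truthful mechanism is $\min\{\sqrt{Kn/\Delta},\,K^{1/3}n^{2/3}\}$. If they can report anything, it is $\min\{\sqrt{Kn/\Delta^3},\,K^{1/5}n^{4/5}\}$ when the noise variance is known, and linear otherwise. A second mechanism attains the two sublinear rates, with $K^3$ in place of $K$, in every Nash equilibrium. Both mechanisms build on the gap statistic used in latent bandits.

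## 1 Introduction

A recommender system often learns about an item from its provider. Providers want exposure, so they have a reason to misdescribe their items. Typically the platform cannot charge them, and it can check a description only by making the recommendation and observing a noisy response.

Kleine Buening et al. [1] model this as a contextual bandit whose arms misreport their contexts. Their grim trigger mechanism makes truthful reporting an $\tilde O(\sqrt n)$-equilibrium and has regret $\tilde O(K^{5/2}\sqrt n)$ in every exact equilibrium. With an unknown $d$-dimensional linear model, the regret bound becomes $\tilde O(dK^{5/2}\sqrt n)$. These guarantees treat the gaps between arms as constants. We read them as applying to arms that never understate their value, and Theorem 4 shows that some such restriction is necessary. The authors suggest that a trade-off between incentives and regret cannot be avoided. To our knowledge, its size has not been determined.

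Our starting point is the `mUCB` algorithm of Hong et al. [2] for latent bandits. It judges each hypothesis by one number: the gap between promised and realized rewards in the rounds where that hypothesis was followed. A correct hypothesis has a small gap whatever the contexts are and whatever the other hypotheses claim. This is the protection an honest arm needs.

Both [1] and [2] compare such a gap with a threshold, which leaves small lies unpunished. We treat the gap as a *debt*, owed to the arms that a lie could have displaced. Debts are repaid mainly by shifting selections between nearly tied arms, which costs the learner little.

In Section 3, we give two mechanisms under which lying gains only $O(1/n)$ selections. In Section 4, we show that the first has optimal regret in $K$, $n$ and $\Delta$ simultaneously. The second has low regret in every equilibrium. For constant gaps its bound is $\tilde O(K^{3/2}\sqrt n)$, a factor of $K$ below that of [1], and it remains sublinear with no gap assumption.

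## 2 Problem Formulation

There are $K\ge2$ arms and $n\ge K$ rounds. An *instance* fixes arbitrary mean rewards $\mu_{t,i}\in[0,1]$ and a noise law. The learner first commits to a *mechanism*.

In round $t$, the arms simultaneously send reports $U_{t,i}\in[0,1]$. The learner selects an arm $A_t$ and observes $R_t=\mu_{t,A_t}+\eta_t$. It may instead select no arm and receive $0$, in which case $\eta_t=0$. Given the past, the reports and $A_t$, the noise $\eta_t$ has mean zero and is $1$-sub-Gaussian. We write $\mathbb E_t$ for expectation given the past and the reports of round $t$.

We study two regimes, each with an exponent $m$.

- **One-sided reports ($m=2$).** Reports must satisfy $U_{t,i}\ge\mu_{t,i}$.
- **Free reports ($m=4$).** Reports are unrestricted, and the conditional variance of $\eta_t$ is a known constant $\sigma^2$.

The utility of arm $i$ is $\mathbb E N_i$, where $N_i$ counts its selections. Its strategy may be randomized and may depend on the whole instance and all past play. A strategy profile is an *$\varepsilon$-equilibrium* if no arm gains more than $\varepsilon$ by deviating. An arm is *truthful* if it always reports $\mu_{t,i}$. A mechanism is *$\varepsilon$-truthful* if the truthful profile is an $\varepsilon$-equilibrium on every instance.

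Let $\Delta_{t,i}=\max_j\mu_{t,j}-\mu_{t,i}$. An instance has *gap* $\Delta\in[0,1]$ if every $\Delta_{t,i}$ is either $0$ or at least $\Delta$. The regret of a profile is
$$\mathcal R(n)=\mathbb E\sum_{t=1}^n\Big(\max_i\mu_{t,i}-R_t\Big).$$

In the linear model of [1], $\mu_{t,i}=\langle\theta,x_{t,i}\rangle$ up to rescaling. A learner that knows $\theta$ converts a reported context into a report $U_{t,i}$. A learner that does not know $\theta$ asks for $U_{t,i}$ directly, which presumes that each arm knows its own mean reward. The dimension therefore plays no role below.

## 3 Algorithms

Both mechanisms assign each arm a share of every round, fine the selected arm for its gap, and settle the remaining debts at the end. We omit the index $t$ when it is clear. Below, $c_1$ is a sufficiently large absolute constant.

### 3.1 Shares, Fines and Settlement

**Shares.** Fix $\tau=2^{-J}$ for an integer $J\ge0$. For $k=0,\dots,J$, let $\tau_k=2^k\tau$, and let the weights $w_k\propto2^{-mk}$ sum to one. Then $\frac34(\tau/\tau_k)^m\le w_k\le(\tau/\tau_k)^m$. Given a nonempty set $C_t$ of *consistent* arms, define
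$$\pi_i^k=\frac{\mathbb 1\{i\in C_t\}\,e^{U_i/\tau_k}}{\sum_{j\in C_t}e^{U_j/\tau_k}},\qquad \pi_i=\sum_kw_k\pi_i^k .$$
The *fair shares* $\pi_i^{*k}$ and $\pi_i^*$ are the same quantities with $U=\mu_t$ and $C_t=[K]$. A set used as a subscript denotes a sum over that set, and $-j$ denotes $[K]\setminus\{j\}$. Both mechanisms draw $A_t$ from a distribution $p$ that satisfies
$$\pi_i/2\le p_i\le3\pi_i/2. \tag{1}$$

**Fines.** For nonempty $I\subseteq C_t$, let
$$g_I=\max_{j\in C_t}U_j-\max_{i\in I}U_i,\qquad \kappa_I=\frac{1+\log K}{\max\{\tau,g_I\}},\qquad \Gamma=\Big(\frac{1+\log K}{\tau}\Big)^m .$$
Note that $1\le\kappa_I^m\le\Gamma$. Given multipliers $\lambda_k\in[0,2]$, the fine that arm $j\in C_t\setminus I$ owes to $I$ is
$$Y_t(j,I)=\frac{\mathbb 1\{A_t=j\}}{p_j}\Big[a\,(U_j-R_t)+b\,\big((U_j-R_t)^2-\sigma^2\big)\Big],$$
where
$$(a,b)=\begin{cases}(2\pi_j\kappa_I,\ 0)&\text{for one-sided reports,}\\[2pt] \big(\sum_kw_k\lambda_k\pi_j^k\pi_I^k/\tau_k,\ \ 2\pi_j\kappa_I^2\big)&\text{for free reports.}\end{cases}$$
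Fines are measured in selections and may be negative.

**Settlement.** Arm $i$ has a *balance* $B_{t,i}$, initially $0$. The main phase lasts $n_0=n-2KD$ rounds, with $D$ specified below. Each arm is then assigned $2D$ rounds. In each of its rounds, arm $i$ is selected with probability $\frac12+B_{n_0+1,i}/(2D)$, clipped to $[0,1]$, and otherwise no arm is selected.

If $2KD>n$, our regret bounds are trivial and the learner always selects arm 1. We assume $2KD\le n$ from now on.

### 3.2 Truthful Mechanism (`tDebt`)

Our first mechanism distributes each fine among the other arms in proportion to their shares. It then tilts selection toward arms with high balances.

> **Algorithm 1: `tDebt`**
>
> Set $W=c_1\Gamma\log n$, $D=\lceil2W\rceil$, $C_t=[K]$ and $\lambda_k=1$. For $t=1,\dots,n_0$:
>
> 1. If $\|B_t\|_\infty>W$, *halt*: freeze the balances and select no arm until settlement.
> 2. Let $L_t=\operatorname{diag}(\pi_t)-\pi_t\pi_t^\top$ and $p_t=\pi_t+L_tB_t/(4W)$. Draw $A_t\sim p_t$.
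> 3. With $j=A_t$ and $v_{t,j}=(e_j-\pi_t)/(1-\pi_{t,j})$, set
> $$B_{t+1}=B_t+\pi_t-p_t-Y_t(j,-j)\,v_{t,j}.$$

Condition (1) holds because $(L_tB_t)_i=\pi_i(B_{t,i}-\langle\pi,B_t\rangle)$.

### 3.3 Mechanism for Every Equilibrium (`eDebt`)

Under `tDebt`, a liar can hurt honest arms, and the threat of doing so could sustain a bad equilibrium. Our second mechanism compensates every possible victim separately. It also pays a small dividend, so that inefficient play lowers the arms' total utility. Here we assume $n\ge K^3$ and set $\beta=n^{-1/2}$.

> **Algorithm 2: `eDebt`**
>
> Set $W=c_1K\Gamma\log n$, $D=\lceil4KW+c_1\sqrt n\log n\rceil$, and $G_1(j,i)=0$ for $j\ne i$. For $t=1,\dots,n_0$:
>
> 1. Let $C_t=\{j:\max_{i\ne j}|G_t(j,i)|\le W\}$ and $\lambda_k=1+\beta\tau_k\big(\log\sum_{j\in C_t}e^{U_j/\tau_k}-1\big)$.
> 2. Let $F_t(j,i)=\frac14\pi_i\pi_j\operatorname{sgn}G_t(j,i)$ and $p_i=\pi_i+\sum_{j\ne i}\big(F_t(j,i)-F_t(i,j)\big)$. Draw $A_t\sim p$.
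> 3. Set $G_{t+1}(j,i)=G_t(j,i)+Y_t(j,\{i\})-F_t(j,i)$.
> 4. Pay each $i\in C_t$ the dividend
> $$Z_{t,i}=\beta\Big(\frac{\mathbb 1\{A_t=i\}}{p_i}\pi_iR_t-\sum_kw_k\tau_k\pi_i^k\log\pi_i^k\Big).$$
> 5. Set $B_{t+1,i}=\sum_{j\ne i}\big(G_{t+1}(j,i)-G_{t+1}(i,j)\big)+\sum_{s\le t}Z_{s,i}$.
>
> Fines and dividends that involve an arm outside $C_t$ are zero.

Condition (1) is immediate, and $\lambda_k\in[0,2]$ because $\beta(1+\log K)\le1$. The set $C_t$ is never empty: only the selected arm can leave it in a round, and a sole remaining arm pays no fines.

## 4 Regret Analysis

All proofs are in the appendix. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log n$.

### 4.1 Utility and Regret Decompositions

The *credit* of arm $i$ in round $t\le n_0$ is $V_{t,i}=p_{t,i}+B_{t+1,i}-B_{t,i}$. After a halt it is zero. Repayments cancel in this expression, so an arm's utility depends only on its shares, fines and dividends.

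**Lemma 1.** *Under either mechanism and any strategy profile,*
$$\mathbb EN_i=D+\mathbb E\sum_{t\le n_0}V_{t,i}+O(n^{-2}).$$

For a distribution $x$ over arms with entropy $H(x)$, let $f_{t,k}(x)=\langle x,\mu_t\rangle+\tau_kH(x)$. This function is maximized by $\pi_t^{*k}$. Hence
$$\Lambda_t=\sum_kw_k\big(f_{t,k}(\pi_t^{*k})-f_{t,k}(\pi_t^k)\big)\ge0 .$$

**Lemma 2.** *On an instance with gap $\Delta$, condition (1) implies $\sum_ip_{t,i}\Delta_{t,i}\le3\Lambda_t+3\rho$. Here $\rho$ is deterministic and*
$$n\rho=\tilde O\big(1+n\tau^m\max\{\tau,\Delta\}^{1-m}\big).$$

### 4.2 Main Steps of the Proofs

**Step 1: Fines cover the damage.** The share that truthful arms lose is controlled by the average lie of the *selected* arm, which the gap estimates.

**Lemma 3.** *For nonempty $I\subseteq C_t$, the following hold.*

*(a) $\kappa_I^m\le60\,(1+|C_t\setminus I|)\,\Gamma\,\pi_I$.*

*(b) Every fine satisfies $|Y_t(j,I)|\le20\sqrt\Gamma(1+\eta_t^2)$. If $j$ is truthful, then $\mathbb E_tY_t(j,I)=0$, and for an absolute constant $c_0$ and all $|\gamma|\le1/(64\sqrt\Gamma)$,*
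$$\mathbb E_t\big[e^{\gamma Y_t(j,I)}\mid A_t=j\big]\le1+c_0\gamma^2\kappa_I^m .$$

*(c) If all arms in $I$ are truthful, then*
$$\sum_{j\in C_t\setminus I}\mathbb E_tY_t(j,I)\ge\sum_kw_k\lambda_k\big(\pi_I^{*k}-\pi_I^k\big).$$

**Step 2: Honest debts stay small.** By (a) and (b), the variance of a fine is at most proportional to the selection probability available to repay it. This is why the shares mix several temperatures. Debts caused by noise therefore stay below $W$ with high probability.

**Step 3: Lying does not pay.** In `tDebt`, a liar's expected fine is at least the share that it gains.

**Step 4: Every equilibrium is efficient.** In `eDebt`, each arm can secure a fixed utility by being truthful. These utilities add up to essentially the largest achievable total. An equilibrium must therefore have small $\mathbb E\sum_t\Lambda_t$.

### 4.3 Upper Bounds

For $1\le q\le n$, let $\bar\Delta_q=\max\{\Delta,(q/n)^{1/(m+1)}\}$ and
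$$\psi(q)=\sqrt{qn/\bar\Delta_q^{\,m-1}}=\min\Big\{\sqrt{qn/\Delta^{m-1}},\ q^{\frac1{m+1}}n^{\frac m{m+1}}\Big\}.$$
We say that $\tau$ is *tuned to $q$* if it is within a factor of two of $(q\bar\Delta_q^{\,m-1}/n)^{1/(2m)}$. By substitution, both $q\tau^{-m}$ and $n\tau^m\max\{\tau,\Delta\}^{1-m}$ are then $O(\psi(q))$.

**Theorem 1.** *In either regime, `tDebt` is $O(1/n)$-truthful. On every instance with gap $\Delta$, its regret under truthful reporting is*
$$\tilde O\big(K\tau^{-m}+n\tau^m\max\{\tau,\Delta\}^{1-m}\big).$$
*This is $\tilde O(\psi(K))$ when $\tau$ is tuned to $K$.*

The next result does not assume that the arms choose the truthful equilibrium.

**Theorem 2.** *In either regime, `eDebt` is $O(1/n)$-truthful. No coalition can raise its total utility by more than $O(1/n)$ by deviating from the truthful profile. On every instance with gap $\Delta$, every $\varepsilon$-equilibrium has regret*
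$$\tilde O\big(K^3\tau^{-m}+n\tau^m\max\{\tau,\Delta\}^{1-m}+K\sqrt n\big)+3K\varepsilon\sqrt n .$$
*This is $\tilde O(\psi(K^3))$ when $\varepsilon=O(1)$ and $\tau$ is tuned to $K^3$.*

With no gap assumption, the bound is $\tilde O(Kn^{2/3})$ for one-sided reports and $\tilde O(K^{3/5}n^{4/5})$ for free reports. A constant gap need not be known, since tuning as if $\Delta=1$ gives $\tilde O(K^{3/2}\sqrt n/\Delta^{m-1})$.

### 4.4 Lower Bounds

**Theorem 3.** *Let $\Delta\le1/6$ and $n\ge6^5K$, and consider either regime with noise variance $1/2$. Suppose that, on every instance with gap $\Delta$, truthful reporting is an $\varepsilon$-equilibrium of a mechanism and has regret at most $\mathcal R$. Then*
$$224\,\mathcal R+K(\varepsilon+5)\ge\frac{\psi(K)}{46\sqrt{\log n}} .$$

Theorems 1 and 3 show that the optimal regret of a truthful mechanism is $\tilde\Theta(\psi(K))$. Relaxing truthfulness does not improve this rate until $\varepsilon$ reaches $\psi(K)/K$, up to logarithms. By comparison, a learner that could trust the reports would have zero regret.

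The assumptions that define our two regimes cannot both be dropped.

**Theorem 4.** *Let reports be unrestricted and rewards be Bernoulli. Suppose that, on every instance with gap $1/8$, truthful reporting is an $\varepsilon$-equilibrium and has regret at most $\mathcal R$. Then $12\mathcal R+\varepsilon\ge n/2$.*

## 5 Related Work

**Latent bandits.** Maillard and Mannor [3] studied latent bandits with known reward models. Hong et al. [2] handled arbitrary contexts by tracking one gap per hypothesis. Our $G_t$ and $C_t$ are modeled on theirs. We add weights that depend on the potential victim, and we repay the gap as it accumulates.

**Strategic arms.** The closest work is [1], which already eliminates arms by a gap test and compares equilibrium utilities with truthful ones. Verma et al. [4] give another approximately truthful contextual algorithm. Li and Zhong [5] study best-arm identification with misreported features. In Braverman et al. [6], arms withhold rewards instead of misreporting them. An $n^{2/3}$ price of truthfulness is known for pay-per-click auctions [7, 8], where money is available and click rates must be learned.

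**Mechanisms without money.** Statistical review and payment in future allocations are established ideas [9, 10, 11], and Dai et al. [12] combine them with audits. Those works assume stochastic environments, whereas our means are arbitrary. The principle behind Step 4 is the guaranteed-utility property of Csóka et al. [13], who use money and a known model. The entropy term in our dividend follows Huang and Kannan [14]. The lie in Theorem 4 is the pooling familiar from Bayesian persuasion [15].

**Discrepancy.** The linear restoring force in `tDebt`, and the reason it keeps all balances small, are adapted from the self-balancing walk of Alweiss et al. [16].

## 6 Conclusions

We determined the regret that truthfulness costs in strategic contextual bandits, up to logarithmic factors. We also achieved the same dependence on $n$ and $\Delta$ in every equilibrium.

Three questions remain. We do not know whether controlling every equilibrium requires replacing $K$ by $K^3$. Our lower bounds concern approximately truthful mechanisms, and do not exclude lower regret at an untruthful equilibrium of some other mechanism. Finally, our analysis does not cover arms that must learn their own mean rewards.

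## References

1. T. Kleine Buening, A. Saha, C. Dimitrakakis, H. Xu. Strategic linear contextual bandits. NeurIPS, 2024.
2. J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, C. Boutilier. Latent bandits revisited. NeurIPS, 2020.
3. O.-A. Maillard, S. Mannor. Latent bandits. ICML, 2014.
4. A. Verma, I. Saha, M. Yokoo, B. K. H. Low. COBRA: Contextual bandit algorithm for ensuring truthful strategic agents. Preprint, 2025.
5. X. Li, Z. Zhong. MESHA: Mechanism-enforced sequential halving for strategic linear bandits. arXiv:2607.14706, 2026.
6. M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Multi-armed bandit problems with strategic arms. COLT, 2019.
7. M. Babaioff, Y. Sharma, A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. EC, 2009.
8. N. Devanur, S. Kakade. The price of truthfulness for pay-per-click auctions. EC, 2009.
9. R. Radner. Repeated principal-agent games with discounting. Econometrica, 1985.
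10. M. Jackson, H. Sonnenschein. Overcoming incentive constraints by linking decisions. Econometrica, 2007.
11. S. Balseiro, H. Gurkan, P. Sun. Multiagent mechanism design without money. Operations Research, 2019.
12. Y. Dai, M. Blanchard, P. Jaillet. Non-monetary mechanism design without distributional information: Using scarce audits wisely. COLT, 2025.
13. E. Csóka, H. Liu, A. Rodivilov, A. Teytelboym. A collusion-proof efficient dynamic mechanism. Working paper.
14. Z. Huang, S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. FOCS, 2012.
15. E. Kamenica, M. Gentzkow. Bayesian persuasion. American Economic Review, 2011.
16. R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.

## Appendix A. Proofs

We start with Lemma 3, because the other upper-bound proofs use it. The letters $c$ and $c'$ denote absolute constants that do not depend on $c_1$.

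### A.1 Proof of Lemma 3

**(a)** Let $h=\max\{\tau,g_I\}\le1$, and take the smallest $k$ with $\tau_k\ge h$. Then $\tau_k\le2h$, so
$$w_k\ge\tfrac3{64}(\tau/h)^m=\tfrac3{64}\kappa_I^m/\Gamma .$$
At this temperature, the highest report in $I$ has at least $1/e$ times the weight of any report in $C_t$. Hence $\pi_I^k\ge1/\big(e(1+|C_t\setminus I|)\big)$. The claim follows from $\pi_I\ge w_k\pi_I^k$ and $64e/3<60$.

If $I=C_t$, then (b) is vacuous and the right side of (c) is nonpositive. So assume $I\ne C_t$. Fix $k$ and write
$$y=\pi_I^k,\qquad z=\log(1/y)>0,\qquad\bar z=\max\{1,z\}.$$
Since $y\le Ke^{-g_I/\tau_k}$, we have $(1+\log K)\bar z\ge\max\{1,g_I/\tau_k\}$. Together with $y\bar z\le1$, this gives
$$\frac y{\tau_k}\le\frac1{\tau_k\bar z}\le\kappa_I. \tag{2}$$

**(b)** By (1) and (2), both $a/p_j$ and $b/p_j$ lie in $[0,4\kappa_I^{m/2}]$. The bound on $|Y_t(j,I)|$ follows from $|U_j-R_t|\le1+|\eta_t|$ and $\sigma^2\le1$.

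Now let $j$ be truthful, so that $U_j-R_t=-\eta_t$ when $A_t=j$. Given $A_t=j$, the variable $X=\gamma Y_t(j,I)$ has mean zero, and
$$|X|\le8|\gamma|\kappa_I^{m/2}(1+\eta_t^2)\le(1+\eta_t^2)/8 .$$
The claim follows from $e^X\le1+X+X^2e^{|X|}$ and the sub-Gaussian bound $\mathbb Ee^{\eta_t^2/4}\le\sqrt2$.

**(c)** Let $\delta_j=U_j-\mu_{t,j}$, which vanishes on $I$, and let $x=\sum_j\pi_j^k\delta_j/\tau_k$. Dropping the arms outside $C_t$ from the denominator of $\pi_I^{*k}$ and applying Jensen's inequality gives
$$\pi_I^{*k}\le\frac y{\sum_j\pi_j^ke^{-\delta_j/\tau_k}}\le ye^x .$$
Also $\pi_I^{*k}\le1$. We use two elementary inequalities:
$$\min\{1,ye^x\}-y\le\frac{1-y}z\,x\le\frac x{\bar z}\qquad(x\ge0),$$
$$\min\{1,ye^x\}-y-yx\le\frac{1-y-yz}{z^2}\,x^2\le\frac{x^2}{\bar z^2}\qquad(x\in\mathbb R).$$
For $x\le z$, the left inequalities hold because $(e^x-1)/x$ and $(e^x-1-x)/x^2$ are increasing. Beyond $x=z$, their left sides do not increase while their right sides do. The right inequalities use $1-e^{-z}\le\min\{1,z\}$ and $1-e^{-z}(1+z)\le\min\{1,z^2\}$.

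For one-sided reports every $\delta_j\ge0$, so (2) gives
$$\pi_I^{*k}-\pi_I^k\le\kappa_I\sum_j\pi_j^k\delta_j .$$
For free reports, (2) and Jensen's inequality give
$$\pi_I^{*k}-\pi_I^k\le\sum_j\frac{\pi_j^k\pi_I^k}{\tau_k}\delta_j+\kappa_I^2\sum_j\pi_j^k\delta_j^2 .$$
Multiply by $w_k\lambda_k\ge0$ and sum over $k$. The terms that contain $\kappa_I$ are nonnegative, so we may replace $\lambda_k$ by $2$ in them. The resulting bound is $\sum_j(a\delta_j+b\delta_j^2)=\sum_j\mathbb E_tY_t(j,I)$, where $a,b$ are the coefficients of $Y_t(j,I)$. ∎

### A.2 Proof of Lemma 1

Let $B_i$ be the final balance. In expectation, the main phase selects arm $i$ exactly $\mathbb E\sum_tp_{t,i}$ times. Settlement adds $D$ plus the expectation of $B_i$ clipped to $[-D,D]$. Since $\sum_tV_{t,i}=\sum_tp_{t,i}+B_i$, it suffices to bound the clipping error.

Let $\mathcal E$ be the event that $\eta_t^2\le25\log n$ for all $t$. Its complement has probability at most $2n^{-11}$. On $\mathcal E$, Lemma 3(b) bounds every fine in absolute value by $W-1$, provided $c_1$ is large.

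- In `tDebt`, a balance changes only when it is at most $W$ in absolute value, and then by at most $W$. So $|B_i|\le2W\le D$.
- In `eDebt`, the same argument gives $|G_t(j,i)|\le2W$. The dividends of an arm total at most $\sqrt n(3+10\sqrt{\log n})$ in absolute value. So again $|B_i|\le D$.

Thus there is no clipping on $\mathcal E$. In general, $|B_i|\le cK\sqrt\Gamma\sum_t(1+\eta_t^2)$ and $K\sqrt\Gamma\le KD\le n$, so $\mathbb EB_i^2=O(n^4)$. By Cauchy–Schwarz, the expected clipping error is $O(n^2\cdot n^{-11/2})=O(n^{-2})$. ∎

### A.3 Proof of Lemma 2

Fix $t$ and $k$. Let $M\ge1$ be the number of optimal arms, and let $r_k=\sum_i\pi_i^k\Delta_{t,i}$. We use the variational formula
$$\max_x\big(\langle x,u\rangle+sH(x)\big)=s\log\sum_ie^{u_i/s}$$
twice. With $u=\mu_t$ and $s=\tau_k$, it gives $f_{t,k}(\pi^{*k})\ge\max_i\mu_{t,i}+\tau_k\log M$. With $u_i=-\Delta_{t,i}$ and $s=2\tau_k$, it gives
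$$\tau_kH(\pi^k)\le r_k/2+\tau_k\log\big(M+Ke^{-\Delta/(2\tau_k)}\big).$$
Combining the two,
$$f_{t,k}(\pi^{*k})-f_{t,k}(\pi^k)\ge r_k/2-\tau_k\log\big(1+Ke^{-\Delta/(2\tau_k)}\big).$$
Average over $k$ and use $p_i\le3\pi_i/2$. This proves the first claim with
$$\rho=\sum_kw_k\tau_k\log\big(1+Ke^{-\Delta/(2\tau_k)}\big).$$

The temperatures $\tau_k\le\Delta/(4\log n)$ contribute at most $K/n^2\le1/n$ to $\rho$. Every other temperature is at least $\tau'=\max\{\tau,\Delta/(4\log n)\}$. Since $w_k\tau_k\le\tau^m\tau_k^{1-m}$, these temperatures contribute at most $2\tau^m(\tau')^{1-m}\log(1+K)$. ∎

### A.4 Proof of Theorem 1

**Truthful play rarely halts.** Suppose that all arms are truthful. Then $\pi_t=\pi_t^*$, so $L_t$ and $v_{t,j}$ are deterministic. Let $\xi_t=Y_t(A_t,-A_t)\,v_{t,A_t}$ before a halt, and $\xi_t=0$ afterwards. Until a halt,
$$B_{t+1}=\big(\mathrm{Id}-L_t/(4W)\big)B_t-\xi_t .$$

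Fix a round $t$ and an arm $i$. Define deterministic vectors by $x_t=e_i$ and $x_{s-1}=(\mathrm{Id}-L_s/(4W))x_s$. If the mechanism has not halted by round $t$, then
$$B_{t+1,i}=-\sum_{s\le t}\langle x_s,\xi_s\rangle .$$
Since $0\preceq L_s/(4W)\preceq\mathrm{Id}$, we have $\|x_{s-1}\|_2^2\le\|x_s\|_2^2-x_s^\top L_sx_s/(4W)$. Therefore
$$\|x_s\|_2\le1,\qquad\sum_{s\le t}x_s^\top L_sx_s\le4W. \tag{3}$$

Consider one round $s$ and drop its index. Let $\bar x=\langle\pi,x\rangle$, so that $x^\top Lx=\sum_j\pi_j(x_j-\bar x)^2$. Lemma 3(a) gives $\kappa_{-j}^m\le120\,\Gamma(1-\pi_j)$. Hence
$$\sum_jp_j\kappa_{-j}^m\langle x,v_j\rangle^2\le180\,\Gamma\sum_j\frac{\pi_j(x_j-\bar x)^2}{1-\pi_j}\le540\,\Gamma\,x^\top Lx .$$
For the last step, the terms with $\pi_j\le1/2$ sum to at most $2x^\top Lx$. There is at most one other term. It is at most $x^\top Lx$, by Cauchy–Schwarz applied to the covariance of $x$ and the indicator of $j$ under $\pi$.

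We also have $|\langle x,v_j\rangle|\le2$, because $\|v_j\|_1=2$. So for $0<\gamma\le1/(128\sqrt\Gamma)$, Lemma 3(b) gives
$$\mathbb E_s\,e^{\pm\gamma\langle x_s,\xi_s\rangle}\le\exp\big(c\gamma^2\Gamma\,x_s^\top L_sx_s\big).$$
Take $\gamma=c'/\Gamma$ with $c'$ small. Iterated expectation, (3) and Markov's inequality yield
$$\mathbb P\Big(\Big|\sum_{s\le t}\langle x_s,\xi_s\rangle\Big|>W\Big)\le2e^{-\gamma W+4c\gamma^2\Gamma W}\le2e^{-\gamma W/2}\le2n^{-6}$$
for large $c_1$. By a union bound over $t$ and $i$, truthful play halts with probability at most $2n^{-4}$.

**Incentives.** Let arm $j$ use any strategy while the others are truthful. The others' fines have mean zero. Before a halt, Lemma 3(c) with $I=-j$ gives
$$\mathbb E_tV_{t,j}=\pi_j-\mathbb E_tY_t(j,-j)\le\pi_j-(\pi^*_{-j}-\pi_{-j})=\pi_j^* .$$
After a halt, the credit is $0\le\pi_j^*$. By Lemma 1, the utility of arm $j$ is at most $D+\sum_{t\le n_0}\pi^*_{t,j}+O(n^{-2})$.

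If arm $j$ is also truthful, the display holds with equality until a halt. Its utility is then at least $D+\sum_{t\le n_0}\pi^*_{t,j}-O(n^{-2})$. This proves truthfulness.

**Regret.** Under truthful play, $\Lambda_t=0$. By Lemma 2,
$$\mathcal R(n)\le2KD+3n\rho+2n^{-3},$$
and $KD=\tilde O(K\tau^{-m})$. ∎

### A.5 Proof of Theorem 2

**A truthful arm stays consistent.** Let arm $j$ be truthful, and let the others use any strategies. Fix $i\ne j$, and write $Y_t=Y_t(j,\{i\})$ and $q_t=\pi_{t,i}\pi_{t,j}/4$. Take $\gamma=c'/(K\Gamma)$ with $c'$ small. While both arms are consistent, Lemma 3(a) and (b) give
$$\mathbb E_te^{\pm\gamma Y_t}\le1+p_jc_0\gamma^2\kappa_{\{i\}}^m\le1+360\,c_0\gamma^2K\Gamma q_t\le e^{\gamma q_t}.$$
Otherwise $Y_t=q_t=0$. Hence, for any fixed $s\le t$ and either sign,
$$\mathbb P\Big(\sum_{\ell=s}^t(\pm Y_\ell-q_\ell)>W-1\Big)\le e^{-\gamma(W-1)}\le n^{-7}$$
for large $c_1$.

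Suppose that $G_{t+1}(j,i)>W$, and let $s\le t$ be the last round with $G_s(j,i)\le0$. In rounds $s+1,\dots,t$, the repayment $F_\ell(j,i)$ equals $q_\ell$. Therefore
$$\sum_{\ell=s}^t(Y_\ell-q_\ell)\ge G_{t+1}(j,i)-2q_s>W-1 .$$
The case $G_{t+1}(j,i)<-W$ is symmetric. By a union bound over $i$, $s$, $t$ and the sign, arm $j$ ever becomes inconsistent with probability at most $2n^{-4}$.

**Guaranteed utility.** Define
$$\varphi_{t,k,i}(y)=y+\beta\big(y\mu_{t,i}-\tau_ky\log y\big),\qquad\Phi_{t,i}=\sum_kw_k\varphi_{t,k,i}(\pi_{t,i}^{*k})\in[0,3],$$
and let $u_i=D+\sum_{t\le n_0}\Phi_{t,i}$. These numbers depend only on the instance. Because repayments cancel in the credit,
$$\mathbb E_tV_{t,i}=\sum_kw_k\varphi_{t,k,i}(\pi_i^k)+\sum_{j\ne i}\mathbb E_t\big[Y_t(j,\{i\})-Y_t(i,\{j\})\big]. \tag{4}$$

Let arm $i$ be truthful and consistent. Its own fines have mean zero. Moreover, $\mu_{t,i}-\tau_k\log\pi_i^k=\tau_k\log\sum_{j\in C_t}e^{U_j/\tau_k}$, so $\varphi'_{t,k,i}(\pi_i^k)=\lambda_k$. Lemma 3(c) and the concavity of $\varphi_{t,k,i}$ now give
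$$\mathbb E_tV_{t,i}\ge\sum_kw_k\Big[\varphi_{t,k,i}(\pi_i^k)+\lambda_k\big(\pi_i^{*k}-\pi_i^k\big)\Big]\ge\Phi_{t,i}.$$
An inconsistent arm has credit zero. By Lemma 1 and the first part of the proof, a truthful arm therefore obtains
$$\mathbb EN_i\ge u_i-O(n^{-2}) \tag{5}$$
against any strategies of the others.

**Total utility.** When (4) is summed over $i$, the fines cancel:
$$\sum_i\mathbb E_tV_{t,i}=1+\beta\sum_kw_kf_{t,k}(\pi_t^k)=\sum_i\Phi_{t,i}-\beta\Lambda_t .$$
By Lemma 1, every profile thus satisfies
$$\sum_i\mathbb EN_i=\sum_iu_i-\beta\,\mathbb E\sum_{t\le n_0}\Lambda_t+O(1/n). \tag{6}$$

**Incentives.** Suppose that a coalition $S$ deviates from the truthful profile. Subtract (5) for all arms outside $S$ from (6), and use $\Lambda_t\ge0$. The coalition's total utility is then at most $\sum_{i\in S}u_i+O(1/n)$. By (5), truthful play gives it at least $\sum_{i\in S}u_i-O(1/n)$. This proves both incentive claims.

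**Regret.** In an $\varepsilon$-equilibrium, each arm could switch to truthful reporting. So (5) gives $\mathbb EN_i\ge u_i-\varepsilon-O(n^{-2})$ for all $i$. By (6),
$$\mathbb E\sum_{t\le n_0}\Lambda_t\le K\varepsilon\sqrt n+O(1).$$
Lemma 2 now yields
$$\mathcal R(n)\le2KD+3n\rho+3K\varepsilon\sqrt n+O(1),$$
and $KD=\tilde O(K^3\tau^{-m}+K\sqrt n)$. ∎

### A.6 Proof of Theorem 3

An instance with gap $\bar\Delta_K$ also has gap $\Delta$. We may therefore assume that $(K/n)^{1/(m+1)}\le\Delta\le1/6$. Set
$$\ell=\lfloor\Delta n/K\rfloor,\qquad M=\lfloor1/\Delta\rfloor,\qquad\alpha=\frac1{32\sqrt{\ell\Delta^m\log n}} .$$
Then $\ell\ge\Delta n/(2K)$, $M\Delta\ge1/2$ and $\alpha\le1/2$.

**Rewards.** An arm with mean $\frac12+x$ has reward $\frac12+X$, where $X\in\{-1,0,1\}$ has law
$$P_x(\pm1)=\tfrac12\big(\tfrac12+x^2\pm x\big),\qquad P_x(0)=\tfrac12-x^2 .$$
For $|x|\le1/2$, all three probabilities are at least $1/8$. The noise is $1$-sub-Gaussian and has variance $1/2$. We draw the rewards of all arms and rounds in advance, independently given the means.

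**A random instance.** Arm $K$ always has mean $1/2$. Each arm $i<K$ owns $M$ consecutive *windows* of $\ell$ rounds, and all windows are disjoint.

Independently, each arm $i<K$ is *long* or *short* with equal probability. For a long arm, all its windows are *live*. For a short arm, only its first $b$ windows are live, where $b$ is uniform on $[M]$. Outside its live windows, the arm has mean $0$.

Each live window is independently *pure* or *mixed* with equal probability.

- In a pure window, the arm has mean $\frac12+\Delta$ throughout.
- In a mixed window, its means are independent across rounds. Each equals $\frac12-\Delta$ with probability $\alpha$. For free reports only, it equals $\frac12+3\Delta$ with probability $\alpha$. Otherwise it equals $\frac12+\Delta$.

Every realization has gap $\Delta$.

**Consequences of low regret.** Consider truthful play. A *mistake* on arm $i$ is a live round of that arm in which it is selected with mean below $1/2$, or is not selected with mean above $1/2$. A *gift* to arm $i$ is a round in which it is selected with mean $0$.

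A mistake costs regret at least $\Delta$, and a gift costs at least $1/2$. Each round contains at most one of each. Hence, with $r=4\mathcal R/K\ge2\mathcal R/(K-1)$, some arm $i<K$ satisfies
$$\Delta\,\mathbb E[\text{mistakes on }i]+\tfrac12\,\mathbb E[\text{gifts to }i]\le r .$$
Fix this arm. Given that it is long, it has at most $2r/\Delta$ expected mistakes.

Play through its window $b$ has the same law whether the arm is long or is short with last live window $b$. So, given that it is short, the expected number of mistakes in its last live window is at most $2r/(M\Delta)\le4r$. After further conditioning on that window being pure, or on its being mixed, the expected number is at most $8r$.

Let $\mathcal M$ be the event that the arm is short and its last live window is mixed. It has probability $1/4$, so the arm receives at most $8r$ expected gifts given $\mathcal M$. Given $\mathcal M$, its truthful utility from the start of that window onward is therefore at most
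$$(1-\alpha)\ell+16r. \tag{7}$$

**A deviation.** On the instances in $\mathcal M$, let arm $i$ report $\frac12+\Delta$ throughout its last live window, and report truthfully elsewhere. This is feasible in both regimes and does not affect earlier rounds. The reports are exactly those of the instance in which that window is pure.

After averaging over the means in the window, the arm's values of $X$ there are independent with a common law $Q$, where
$$Q-P_\Delta=\begin{cases}\alpha\,(P_{-\Delta}-P_\Delta)&\text{if }m=2,\\ \alpha\,(P_{-\Delta}-2P_\Delta+P_{3\Delta})&\text{if }m=4.\end{cases}$$
The formula for $P_x$ gives $|Q/P_\Delta-1|\le32\alpha\Delta^{m/2}=(\ell\log n)^{-1/2}$.

Let $\mathbb E_0$ and $\|\cdot\|_s$ refer to truthful play given that arm $i$ is short with a pure last window. Relative to this law, the reports, rewards and learner's randomness under the deviation have density $\Xi=\prod Q(X)/P_\Delta(X)$. The product runs over the $\ell$ rounds of the window. With $s=\log n$, Hoeffding's lemma gives
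$$\mathbb E_0\,\Xi^s\le\Big(\mathbb E_{P_\Delta}e^{s(Q/P_\Delta-1)}\Big)^\ell\le e^{s/2}.$$

Let $S\le n$ count the rounds of the window in which arm $i$ is not selected. In a pure window these are mistakes, so $\mathbb E_0S\le8r$. By Hölder's inequality,
$$\mathbb E_0[\Xi S]\le\|\Xi\|_s\;n^{1/s}(\mathbb E_0S)^{1-1/s}\le5(1+8r).$$
Thus the deviation yields at least $\ell-5-40r$ expected selections in the window.

On each instance in $\mathcal M$, the deviation gains at most $\varepsilon$. Averaging over $\mathcal M$ and comparing with (7),
$$\varepsilon+5+56r\ge\alpha\ell\ge\frac1{46}\sqrt{\frac n{K\Delta^{m-1}\log n}} .$$
Multiplying by $K$ completes the proof. ∎

### A.7 Proof of Theorem 4

Arm 2 always has mean $1/2$, and all arms other than 1 and 2 have mean $0$.

In the first instance, arm 1 always has mean $5/8$. Under truthful play it is selected at least $n-8\mathcal R$ times in expectation.

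In the second instance, the means of arm 1 are independently $1$ or $1/4$ with equal probability. Averaged over these means, its truthful utility is at most $n/2+4\mathcal R$.

Suppose that arm 1 instead reports $5/8$ in every round of the second instance. After averaging over its means, its rewards are independent Bernoulli variables with mean $5/8$. The learner's observations then have exactly the same law as in the first instance, so arm 1 obtains at least $n-8\mathcal R$. Hence $\varepsilon\ge n/2-12\mathcal R$. ∎
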